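\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cop}{\mathcal{COP}^p}
\newcommand{\face}{\operatorname{face}}
\newcommand{\codim}{\operatorname{codim}}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\ $\blacksquare$\par\medskip}

\begin{document}

\title{On exposed hulls of faces of the cone of copositive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostyukova and Tchemisova represented each face of the copositive cone $\cop$ by its minimal zeros together with one index set per minimal zero. The zero set alone determines only the smallest exposed face containing the given face, which we call its exposed hull. We determine the order of magnitude of what is lost without the index sets. For every $p\ge9$, we construct an explicit extreme ray whose exposed hull has codimension at most $3p+24$. Conversely, the dimension of any face and the codimension of its exposed hull add up to at least $2p-2$. We also prove that the largest number of faces with a common zero set is $2^{\Theta(p^3)}$, and that the same holds for extreme rays.
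\end{abstract}

\section{Introduction}\label{S1}

To regularize a conic optimization problem, one has to describe the smallest face of the cone that contains all feasible values of the constraint function. For the semidefinite cone this is simple, since a face is determined by the common zeros of its quadratic forms. For the cone $\cop$ of copositive $p\times p$ matrices, Kostyukova and Tchemisova \cite{KT} proved that every face $F$ has the form
\begin{equation}\label{rep}
F=\{D\in\cop:\ (D\tau)_k=0\ \ \forall k\in M_F(\tau),\ \forall\tau\in Z_F\}.
\end{equation}
Here $Z_F$ is the finite set of minimal zeros of $F$, and $M_F(\tau)$ is an index set containing the support of $\tau$. They also noted that an exposed face is obtained if $k$ runs only over the supports of the chosen zeros \cite[Remark 1]{KT}.

It is natural to ask whether (\ref{rep}) can be improved to a description in which the zeros do most of the work and the sets $M_F(\tau)$ supply a small correction. The zero set of $F$ determines the smallest exposed face $\widehat F\supset F$, and nothing more. So the correction can be measured in two ways: by the gap $\dim\widehat F-\dim F$, and by the number of faces that share one zero set.

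Some correction is known to be necessary. Dickinson \cite[Theorem 4.4]{D} showed that $e_1e_1^\top$ generates a non-exposed extreme ray; see \cite{NL} for an extension to symmetric cones. The gap of this ray is $p-1$. The face $\mathcal{COP}^k\oplus0$ has gap $k(p-k)\le p^2/4$. Dickinson and Hildebrand \cite{DH} described the minimal face and the minimal exposed face of a copositive matrix through its minimal zeros, a notion introduced in \cite{H14}. In the classification of the extreme rays of $\mathcal{COP}^6$ \cite{AHD}, different types of matrices have the same minimal zero supports, and the index sets are used to distinguish them \cite{H20,HA}. We are not aware of earlier estimates of the worst-case size of either quantity.

The aims of the paper are the following:
\begin{itemize}
\item to construct, for $p\ge9$, an extreme ray of $\cop$ with gap at least $\binom{p-2}{2}-28$, which is within $O(p)$ of the dimension of the whole cone (Theorem \ref{T1});
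\item to prove that no face has gap larger than $\binom{p-1}{2}+1$ (Theorem \ref{T2});
\item to prove that the largest number of faces, or of extreme rays, with a common zero set is $2^{\Theta(p^3)}$ (Theorem \ref{T3}).
\end{itemize}

Section \ref{S2} fixes the notation and gives a test for copositivity. The extreme ray is constructed in section \ref{S3}, and the upper bound for the gap is proved in section \ref{S4}. In section \ref{S5}, we develop a method of extending copositive matrices to extreme ones. It is applied in section \ref{S6} to count faces with a common zero set. Section \ref{S7} contains conclusions.

\section{Notation, basic definitions, and preliminary results}\label{S2}

Rows and columns are indexed by a set $P$ with $|P|=p\ge2$. The space $\mathcal S(p)$ of symmetric matrices has dimension $p_*:=p(p+1)/2$, and codimensions are taken in this space. We write $e_k$ for the standard basis vectors and put
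$$u\odot v:=uv^\top+vu^\top,\qquad E_{ij}:=e_i\odot e_j .$$
For a vector or a number $r$, let $r^\pm:=\max(\pm r,0)$ componentwise. Let $T:=\{t\in\mathbb R^p_+:\sum_kt_k=1\}$, and let $P_+(t):=\{k:t_k>0\}$ be the support of $t\ge0$. Then $\cop=\{D\in\mathcal S(p):t^\top Dt\ge0\ \forall t\in T\}$.

For a nonempty closed convex set $Q\subset\cop$, in particular for a single matrix, the \emph{zero set} is
$$T_0(Q):=\{t\in T:\ t^\top Dt=0\ \ \forall D\in Q\}.$$
A zero $\tau$ is \emph{minimal} if no other point of $T_0(Q)$ has its support contained in $P_+(\tau)$. Let $Z_Q$ be the set of minimal zeros, and
$$M_Q(\tau):=\{k\in P:\ (D\tau)_k=0\ \ \forall D\in Q\}.$$
We identify a zero with its positive multiples. A zero $t$ of a copositive matrix $D$ minimizes the quadratic form on $\mathbb R^p_+$, so
\begin{equation}\label{kkt}
Dt\ge0,\qquad (Dt)_k=0\ \ \forall k\in P_+(t).
\end{equation}

We use the following result \cite[Lemma 2 and Theorem 4]{KT}.

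\begin{proposition}\label{P1}
Let $Q\subset\cop$ be nonempty, closed and convex. Then $Z_Q$ is finite, $T_0(Q)\subset{\rm conv}\,Z_Q$, and the smallest face of $\cop$ containing $Q$ is
$$\face(Q)=\{D\in\cop:\ (D\tau)_k=0\ \ \forall k\in M_Q(\tau),\ \forall\tau\in Z_Q\}.$$
\end{proposition}

If $A$ is in the relative interior of a face $F$, then $F=\face(A)$ and $T_0(F)=T_0(A)$. Call $\tau,\tau'\in Z_A$ \emph{linked} if $\tau^\top A\tau'=0$. By (\ref{kkt}), this is equivalent to $P_+(\tau)\subset M_A(\tau')$. All products $\tau^\top A\tau'$ are nonnegative. Hence $T_0(A)$ is the union of the convex hulls of the sets of pairwise linked minimal zeros (see also \cite{KTcl}).

The dual cone of $\cop$ is generated by the matrices $tt^\top$, $t\in T$. Therefore the smallest exposed face containing a face $F$, its \emph{exposed hull}, is
\begin{equation}\label{hull}
\widehat F=\{D\in\cop:\ t^\top Dt=0\ \ \forall t\in T_0(F)\}.
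\end{equation}
Two faces have the same exposed hull if and only if they have the same zero set. The \emph{gap} of $F$ is $\gamma(F):=\dim\widehat F-\dim F$.

For a finite set $V\subset\mathbb R^p_+\setminus\{0\}$, put
$$\Delta(V):=\{t\in T:\ P_+(\tau)\not\subset P_+(t)\ \ \forall\tau\in V\}.$$
This is a union of faces of $T$, so it is compact. The next lemma is a version of \cite[Theorem 1]{KT} stated in terms of supports instead of distances.

\begin{lemma}\label{L1}
Suppose that the supports of the vectors of $V$ are pairwise incomparable. Let $A\in\mathcal S(p)$ satisfy
$$A\tau\ge0,\quad \tau^\top A\tau=0\quad\forall\tau\in V;\qquad t^\top At>0\quad\forall t\in\Delta(V).$$
Then $A$ is copositive and $Z_A=V$.
\end{lemma}

\begin{proof}
Let $t\ge0$. If its support contains that of some $\tau\in V$, subtract the largest multiple of $\tau$ that leaves a nonnegative vector. This reduces the support. Repeating the step, we get $t=s+v$, where $v$ is a nonnegative combination of $V$, and $s$ is zero or a positive multiple of a point of $\Delta(V)$. Since $Av\ge0$, we have
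$$t^\top At=s^\top As+(2s+v)^\top Av\ge s^\top As\ge0.$$
If $t$ is a zero, then $s=0$. So every zero is a nonnegative combination of $V$, and incomparability of the supports gives $Z_A=V$.
\end{proof}

\begin{lemma}\label{L2}
Let $B$ be symmetric with zero diagonal, and let $P_+(\omega)=\{a,b,c\}$ have three elements. If $(B\omega)_k=0$ for $k=a,b,c$, then $B_{ab}=B_{ac}=B_{bc}=0$.
\end{lemma}

\begin{proof}
Any two of the three numbers $B_{ab}\omega_a\omega_b$, $B_{ac}\omega_a\omega_c$, $B_{bc}\omega_b\omega_c$ have sum zero.
\end{proof}

\section{An extreme ray with an almost full-dimensional exposed hull}\label{S3}

Let $p\ge9$. In this section, $P=\{1,\dots,p\}$ for odd $p$ and $P=\{0,\dots,p-1\}$ for even $p$, so that the largest index is odd. Put $\kappa:=1/5$ and $\mu:=1-2\kappa^2=23/25$. For odd $j$, let
$$\beta_j:=\kappa\ \ \mbox{if } j\le9,\qquad \beta_j:=\kappa^{(j-7)/2}\ \ \mbox{if } j\ge9 .$$

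We define a symmetric matrix $A$ by dividing the positions $(i,j)$, $i\le j$, into three groups.
\begin{itemize}
\item On the \emph{band} $j-i\le2$, put $A_{ij}:=(-1)^{i+j}$.
\item At the \emph{exceptional} positions, put $A_{17}:=-\mu$ and $A_{16}=A_{18}=A_{27}=A_{07}:=\mu$. The last one is present only for even $p$.
\item At all other positions, called \emph{regular}, put
$$A_{ij}:=\begin{cases}(-1)^{i+1}\beta_j,& j\mbox{ odd},\\ \beta_{j-1},& j\mbox{ even},\ i\mbox{ even},\\ -\beta_{j+1},& j\mbox{ even},\ i\mbox{ odd}.\end{cases}$$
\end{itemize}
For $p=11$, the upper triangle of $A$ is
$$\begin{pmatrix}
1&-1&1&-\kappa&\kappa&\mu&-\mu&\mu&\kappa&-\kappa^2&\kappa^2\\
&1&-1&1&-\kappa&\kappa&\mu&\kappa&-\kappa&\kappa&-\kappa^2\\
&&1&-1&1&-\kappa&\kappa&-\kappa&\kappa&-\kappa^2&\kappa^2\\
&&&1&-1&1&-\kappa&\kappa&-\kappa&\kappa&-\kappa^2\\
&&&&1&-1&1&-\kappa&\kappa&-\kappa^2&\kappa^2\\
&&&&&1&-1&1&-\kappa&\kappa&-\kappa^2\\
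&&&&&&1&-1&1&-\kappa^2&\kappa^2\\
&&&&&&&1&-1&1&-\kappa^2\\
&&&&&&&&1&-1&1\\
&&&&&&&&&1&-1\\
&&&&&&&&&&1
\end{pmatrix}.$$
The band is the Hoffman--Pereira pattern of a path \cite{HP}. The other entries are chosen so that the sets $M_A(\tau)$ are large, while few pairs of minimal zeros are linked. Put
$$\pi_i:=e_i+e_{i+1}\quad(i,i+1\in P),\qquad \omega:=e_1+2\kappa e_4+e_7,$$
and let $V$ be the set of these $p$ vectors.

\begin{lemma}\label{L3}
The matrix $A$ is copositive and $Z_A=V$. The support of each zero of $A$ is contained in $\{0,\dots,9\}$ or in a set of three consecutive indices.
\end{lemma}

\begin{proof}
{\bf Step 1: the vectors $A\pi_i$.} Call two positions \emph{adjacent} if they are neighbours in a row or in a column. The components of the vectors $A\pi_i$ are exactly the sums of two adjacent entries. These sums are as follows.
\begin{itemize}
\item[(a)] Two band entries have sum $0$.
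\item[(b)] A band entry and an entry outside the band have sum at least $1-\kappa$.
\item[(c)] The entry $A_{17}$ and any of its neighbours have sum $0$. An entry $\mu$ and a regular entry have sum at least $\mu-\kappa$.
\item[(d)] Two regular entries in an odd column have sum $0$. In an even column $j$, their sum is $d_j:=\beta_{j-1}-\beta_{j+1}$.
\item[(e)] For regular entries in row $i$ and even $j$, the sums $A_{i,j-1}+A_{ij}$ and $A_{ij}+A_{i,j+1}$ are $0$ and $d_j$ if $i$ is even. They are $d_j$ and $0$ if $i$ is odd.
\end{itemize}
Here $d_j=0$ for $j\le8$ and $d_j>0$ for $j\ge10$. Thus $A\pi_i\ge0$ and $\pi_i^\top A\pi_i=0$.

{\bf Step 2: the vector $A\omega$.} Substitution gives
\begin{equation}\label{Aom}
(A\omega)_k=\begin{cases}
0,& k\in\{0,1,4,7,8\}\mbox{ or } k\ge10\mbox{ even},\\
2\kappa(1-\kappa),& k\in\{2,6\},\\
1-\kappa,& k\in\{3,5\},\\
1+\kappa-2\kappa^2,& k=9,\\
2(1-\kappa)\beta_k,& k\ge11\mbox{ odd}.
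\end{cases}
\end{equation}
Thus $A\omega\ge0$ and $\omega^\top A\omega=0$.

{\bf Step 3: positivity on $\Delta(V)$.} Let $t\in\Delta(V)$. Its support contains no two consecutive indices and does not contain $\{1,4,7\}$. Consider the principal submatrix of $A$ on this support. Let $\rho_k$ be the sum of the moduli of the negative entries in its row $k$. We claim that $\rho_k<1$.

A regular entry is negative exactly when its indices have opposite parity. Hence the columns $j>\max(k,9)$ contribute to $\rho_k$ at most
$$\beta_{11}+\beta_{13}+\dots=\kappa^2/(1-\kappa)=1/20.$$
For the remaining columns there are three cases.
\begin{itemize}
\item If $k\ge10$ and $l=\lfloor k/2\rfloor$, they contribute at most $l\kappa^{l-3}\le1/5$.
\item If $k\le9$ and $k\ne1,7$, they contribute at most $4\kappa=4/5$. Indeed, one of the at most five indices of opposite parity is next to $k$.
\item If $k\in\{1,7\}$, the only candidates are $A_{17}=-\mu$ and $A_{k4}=-\kappa$. At most one of them is in the submatrix, so the contribution is at most $23/25$.
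\end{itemize}
This proves the claim. Using $2t_it_j\le t_i^2+t_j^2$, we get $t^\top At\ge\sum_k(1-\rho_k)t_k^2>0$. By Lemma \ref{L1}, $A$ is copositive and $Z_A=V$.

{\bf Step 4: linked zeros.} By (b), $\pi_i$ is not linked with $\pi_{i+2}$ or $\pi_{i+3}$. Let $l\ge9$. If $i\le l-4$ and $j$ is the even element of $\{l,l+1\}$, then $(A\pi_i)_j=d_j>0$. So $\pi_i$ and $\pi_l$ are not linked. By (\ref{Aom}), $\omega$ is not linked with $\pi_l$ either.

Hence a set of pairwise linked minimal zeros that contains some $\pi_l$ with $l\ge9$ lies in $\{\pi_{l-1},\pi_l\}$ or in $\{\pi_l,\pi_{l+1}\}$. Every other such set is supported in $\{0,\dots,9\}$.
\end{proof}

\begin{theorem}\label{T1}
For every $p\ge9$, the matrix $A$ generates an extreme ray $F$ of $\cop$. The exposed hull $\widehat F$ contains all matrices $E_{ij}$ with $j-i\ge3$ and $j\ge10$. Consequently,
$$\gamma(F)\ge\binom{p-2}{2}-28,\qquad\codim\widehat F\le3p+24 .$$
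\end{theorem}

\begin{proof}
Let $D\in\face(A)$ and $B:=D-D_{11}A$. We show that $B=0$. By Proposition \ref{P1}, $(B\tau)_k=0$ whenever $\tau\in V$ and $(A\tau)_k=0$. For $\tau=\pi_i$, this gives the following rule: if two adjacent entries of $A$ have sum zero, then so do the corresponding entries of $B$.

Since $B_{11}=0$, the rule and (a) show that $B$ vanishes on the band. Lemma \ref{L2}, applied to $\omega$, gives $B_{14}=B_{17}=B_{47}=0$. By (c), $B$ vanishes at all exceptional positions.

In the columns $j\le9$, any two adjacent regular entries have sum zero. So $B$ vanishes along the chain
$$(1,4),\ (1,5),\ (2,5),\ (2,6),\ (3,6),\ (3,7),\ (3,8),\ (3,9).$$
It then vanishes in all of column 9 and at the positions $(2,8),(4,8),(5,8)$. For even $p$, the positions $(0,3),\dots,(0,6)$ are reached from $(1,4)$, and $(0,8)$ is reached from $(0,9)$. Thus $B_{ij}=0$ for all $i\le j\le9$.

Now let $j\ge10$ be even, and suppose that the upper triangle of $B$ vanishes in the columns before $j$. Note that $j+1\in P$. By (d), there is a number $b$ such that $B_{i,j+1}=(-1)^{i+1}b$ for $i\le j-2$. By (e), for $i\le j-3$ we have
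$$B_{ij}=-B_{i,j-1}=0\ \ (i\mbox{ even}),\qquad B_{ij}=-B_{i,j+1}=-b\ \ (i\mbox{ odd}).$$
Since $(A\omega)_j=0$, we obtain
$$0=(B\omega)_j=B_{1j}+2\kappa B_{4j}+B_{7j}=-2b.$$
So the columns $j$ and $j+1$ of the upper triangle vanish as well. By induction $B=0$, and $F=\face(A)$ is a ray.

Let $j-i\ge3$ and $j\ge10$. By Lemma \ref{L3}, $t_it_j=0$ for every zero $t$ of $A$. Since $E_{ij}$ is copositive, (\ref{hull}) gives $E_{ij}\in\widehat F$. There are $\binom{p-2}{2}$ positions with $j-i\ge3$, and at most $\binom82=28$ of them have $j\le9$. The matrices $E_{ij}$ just found and $A$ are linearly independent. Both estimates follow, since $p_*-\binom{p-2}{2}=3p-3$.
\end{proof}

\begin{remark}
The number $p$ of minimal zeros is the least possible for an extreme matrix that is not positive semidefinite (cf.\ \cite{H14}). Indeed, if $a\ne0$ is orthogonal to all minimal zeros, then $aa^\top$ lies in the face. A small number of zeros does not by itself produce a gap: for odd $p\ge5$ there are exposed rays with exactly $p$ zeros \cite{KT26}. Those zeros have supports of size $p-2$.
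\end{remark}

\section{An upper bound for the gap of an arbitrary face}\label{S4}

We begin with a statement from linear algebra.

\begin{lemma}\label{L4}
Let $y_1,\dots,y_r\in\mathbb R^p$ be linearly independent, and let $L_l$ be a subspace of dimension $s_l$ containing $y_l$. Then
$$\dim\,{\rm span}\{y_l\odot\lambda:\ \lambda\in L_l,\ l=1,\dots,r\}\ \ge\ \sum_{l=1}^r\frac{s_l+1}{2}.$$
\end{lemma}

\begin{proof}
Let $Y$ have the columns $y_l$. The span is the image of the map $\Lambda\mapsto Y\Lambda^\top+\Lambda Y^\top$, defined on the matrices $\Lambda$ whose $l$-th column lies in $L_l$ for all $l$. Suppose that $\Lambda$ is in the kernel. Then $Y^\top z=0$ implies $\Lambda^\top z=0$. Hence $\Lambda=YC$ for a unique $r\times r$ matrix $C$, and $C$ is skew-symmetric.

Let $\mathcal L$ be the space of $r\times r$ matrices $C$ with zero diagonal such that $YCe_l\in L_l$ for all $l$. Since $y_l\in L_l$, we have $\dim\mathcal L\le\sum_l(s_l-1)$. The kernel is isomorphic to the space $\mathcal K$ of skew-symmetric matrices in $\mathcal L$.

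Let $G={\rm diag}(1,2,\dots,r)$. Then $\mathcal KG\subset\mathcal L$. If $C$ and $CG$ are both skew-symmetric, then $(a-b)C_{ab}=0$ for all $a,b$, so $C=0$. Thus $\mathcal K\cap\mathcal KG=\{0\}$ and $2\dim\mathcal K\le\sum_l(s_l-1)$. The image has dimension $\sum_ls_l-\dim\mathcal K$, and the bound follows.
\end{proof}

\begin{theorem}\label{T2}
Every face $F$ of $\cop$ satisfies $\dim F+\codim\widehat F\ge2p-2$. Equivalently,
$$\gamma(F)\le\binom{p-1}{2}+1.$$
\end{theorem}

\begin{proof}
Write $F=\face(A)$. Positive diagonal scalings are automorphisms of $\cop$, so we may assume that $A_{ii}\in\{0,1\}$ for all $i$. Put
$$I_0:=\{i:A_{ii}=0\},\quad n_0:=|I_0|,\quad U:={\rm span}\,Z_A,\quad q:=p-\dim U.$$
The minimal zeros with one-element support are the $e_i$, $i\in I_0$. Those with two-element support are the $e_i+e_j$ with $A_{ij}=-1$. We regard the latter as the edges of a graph $\Gamma$ on $P\setminus I_0$.

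Let $W$ be the span of the matrices $t\odot e_k$ with $t\in T_0(A)$ and $k\in P_+(t)$. Let $W_0\subset W$ be the span of those with $t\in Z_A$. By (\ref{kkt}), $\widehat F$ is orthogonal to $W$, so $\codim\widehat F\ge\dim W$.

{\bf Step 1.} Call a pair $\{j,k\}$ of distinct indices \emph{special} if $j,k\in I_0$, or if $j$ and $k$ have a common neighbour in $\Gamma$. Let $\Sigma$ be the set of special pairs. We prove that
\begin{equation}\label{st1}
\dim F+\codim\widehat F\ge\frac{q(q+1)}2+|\Sigma|+\dim W_0 .
\end{equation}

Suppose first that $j,k\in I_0$. The only minimal zeros whose supports meet $\{j,k\}$ are $e_j$ and $e_k$. If $A_{jk}>0$, then $E_{jk}\in F$ by Proposition \ref{P1}. Otherwise $A_{jk}=0$ and $(e_j+e_k)\odot e_k\in W$.

Suppose next that $j,k$ have a common neighbour $i$. Then $A(e_i+e_j)\ge0$ gives $A_{jk}\ge1$. In particular, no edge is a special pair. Let $\tau$ be a zero with $\tau_j>0$ and $(A\tau)_k=0$. The vector $t=\tau+\tau_j(e_k-e_j)$ is nonnegative, and
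$$t^\top At=2\tau_j^2(1-A_{jk})\le0.$$
So $A_{jk}=1$ and $t$ is a zero. If also $\tau_k>0$, then $t$ has smaller support than $\tau$. Hence no minimal zero has both $j$ and $k$ in its support. If $A_{jk}>1$, there is no such $\tau$, and the same holds with $j,k$ interchanged. Then $E_{jk}\in F$ by Proposition \ref{P1}. If $A_{jk}=1$, then $2e_i+e_j+e_k$ is a zero and $(2e_i+e_j+e_k)\odot e_k\in W$.

Thus each special pair supplies a matrix in $W$ or a matrix in $F$. Each matrix supplied in $W$ is nonzero at its own special pair and zero at all other special pairs. The matrices of $W_0$ vanish at all special pairs. So the supplied matrices are linearly independent modulo $W_0$.

The face $F$ contains all positive semidefinite matrices that annihilate $U$, and these span a space of dimension $q(q+1)/2$. No nonzero combination $B$ of the $E_{jk}$, $\{j,k\}\in\Sigma$, annihilates $U$. Indeed, $B_{jk}$ equals $(Be_j)_k$ in the first case above and $(B(e_i+e_j))_k$ in the second. This proves (\ref{st1}).

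{\bf Step 2.} Choose one edge in each component of $\Gamma$ that has an edge, say $n_1$ edges in all. The corresponding zeros and the $e_i$, $i\in I_0$, have disjoint supports. They form a basis of a subspace $U_1\subset U$, and they contribute $n_0+2n_1$ linearly independent matrices to $W_0$. Complete them to a basis of $U$ by minimal zeros $\tau_1,\dots,\tau_r$, where $r=p-q-n_0-n_1$.

Let $\Pi$ be the orthogonal projector onto $U_1^\perp$. The map $X\mapsto\Pi X\Pi$ annihilates the $n_0+2n_1$ matrices above and sends $\tau_l\odot e_k$ to $\Pi\tau_l\odot\Pi e_k$. By minimality, $P_+(\tau_l)$ contains neither an index of $I_0$ nor a chosen edge. Hence $\Pi$ is injective on the space of vectors supported in $P_+(\tau_l)$. Apply Lemma \ref{L4} to the images of these spaces, with $y_l=\Pi\tau_l$. We get
\begin{equation}\label{st2}
\dim W_0\ge n_0+2n_1+\sum_{l=1}^r\frac{|P_+(\tau_l)|+1}{2}\ge n_0+2n_1+2r-\frac{r_2}{2},
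\end{equation}
where $r_2$ is the number of edges among $\tau_1,\dots,\tau_r$.

{\bf Step 3.} A component of $\Gamma$ with at most two vertices contributes nothing to $r_2$. A component with $n\ge3$ vertices contributes at most $n-1$, by linear independence. Root a spanning tree of such a component at a leaf. Each of the $n-2$ vertices of depth at least two forms a special pair with its grandparent, and $n-2\ge(n-1)/2$. Therefore $|\Sigma|\ge\binom{n_0}{2}+r_2/2$.

Substituting this inequality and (\ref{st2}) into (\ref{st1}), we obtain
$$\dim F+\codim\widehat F\ge2p+\frac{q(q-3)}2+\frac{n_0(n_0-3)}2\ge2p-2 .$$
The second form of the bound follows from $p_*-2p+2=\binom{p-1}{2}+1$.
\end{proof}

\begin{corollary}\label{C1}
For $p\ge9$,
$$\binom{p-2}{2}-28\ \le\ \max_F\gamma(F)\ \le\ \binom{p-1}{2}+1,$$
whether the maximum is taken over all faces of $\cop$ or over its extreme rays. In both cases it equals $p_*-\Theta(p)$.
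\end{corollary}

For $p=2,3,4$, the bound of Theorem \ref{T2} is attained by the face $\mathcal{COP}^{\lfloor p/2\rfloor}\oplus0$.

\section{Rigid matrices and their extreme extensions}\label{S5}

To obtain many extreme matrices with the same zeros, we first work with a weaker property than extremality. In it, the diagonal and the vanishing entries are treated as fixed. When a matrix is extended, its zeros are padded with zero components.

\begin{definition}\label{D1}
A copositive matrix $H$ with unit diagonal is \emph{rigid} if $B=0$ is the only symmetric matrix with zero diagonal such that
\begin{equation}\label{rig}
B_{ab}=0\ \mbox{ whenever } H_{ab}=0,\qquad (B\tau)_k=0\ \ \forall k\in M_H(\tau),\ \forall\tau\in Z_H.
\end{equation}
\end{definition}

\begin{definition}\label{D2}
Let $H$ be copositive and let $u$ be one of its indices. Let $r$ be a vector with $r_u=1$ and $r^\top\tau\ge0$ for all $\tau\in Z_H$. We call $r$ a \emph{rigid row} for $(H,u)$ if $b=0$ is the only vector such that
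$$b_u=0,\qquad b_k=0\ \mbox{ whenever } r_k=0,\qquad b^\top\tau=0\ \mbox{ whenever }\tau\in Z_H,\ r^\top\tau=0 .$$
\end{definition}

\begin{lemma}\label{L5}
Let $C$ be a copositive matrix of order $m$ with unit diagonal and $|C_{ab}|<1$ for $a\ne b$. Suppose that it has $m'$ nonzero entries above the diagonal. Then $C$ is a principal submatrix of a rigid matrix $H$ of order $m+m'$. Moreover, each rigid row for $(C,u)$ extends to a rigid row for $(H,u)$.
\end{lemma}

\begin{proof}
For each pair $a<b$ with $C_{ab}\ne0$, add an index $z=z(a,b)$ and put
$$\nu_{ab}:=\sqrt{2+2C_{ab}},\qquad\omega_{ab}:=e_a+e_b+\nu_{ab}e_z .$$
Let $\mathcal H$ be the set of copositive extensions of $C$ that have unit diagonal and have all $\omega_{ab}$ as zeros.

To see that $\mathcal H\ne\emptyset$, put $-\nu_{ab}/2$ at the positions $(a,z)$ and $(b,z)$, and put $1$ at all other new positions. The block on $\{a,b,z\}$ is the Gram matrix of unit vectors $v_a$, $v_b$, $-(v_a+v_b)/\nu_{ab}$, and it annihilates $\omega_{ab}$. If the entry at an off-diagonal position $(j,k)$ is $1$, the quadratic form is affine in the direction $e_j-e_k$. So, as in \cite{HP}, a minimizer over $T$ with the smallest support has no such pair in its support. This support then consists of old indices or lies in one of the blocks $\{a,b,z\}$. In both cases the minimum is nonnegative.

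The set $\mathcal H$ is closed and convex and contains no line. Hence it has an extreme point $H$. Let a symmetric matrix $B$ with zero diagonal satisfy (\ref{rig}). The form of $H$ is positive on the compact set $\Delta(Z_H)$. So, for small $\varepsilon>0$, both matrices $H\pm\varepsilon B$ satisfy the hypotheses of Lemma \ref{L1} with $V=Z_H$ and are copositive.

Each $\omega_{ab}$ is a zero of their average, and hence of both. By (\ref{kkt}) and Lemma \ref{L2}, $B_{ab}=0$ whenever $C_{ab}\ne0$. Together with (\ref{rig}), this shows that $B$ vanishes on the block of $C$. Thus $H\pm\varepsilon B\in\mathcal H$, and $B=0$. So $H$ is rigid.

Let $r$ be a rigid row for $(C,u)$. Consider the polyhedron of vectors $r'\ge0$ on the new indices such that $(r,r')^\top\tau\ge0$ for all $\tau\in Z_H$. The minimal zeros of $H$ supported on the old indices are exactly those of $C$. So the polyhedron contains every $r'$ with sufficiently large components. Let $r'$ be one of its vertices, and let $b$ satisfy the conditions of Definition \ref{D2} for $(r,r')$. The old components of $b$ vanish because $r$ is a rigid row. The new ones then vanish because $r'$ is a vertex.
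\end{proof}

The next lemma attaches $n$ independently chosen rigid rows to a rigid matrix.

\begin{lemma}\label{L6}
Let $H$ be a rigid matrix of order $m$, let $\mathcal R$ be a finite set of rigid rows for $(H,u)$, and let $n\ge1$. Then $H$ has $|\mathcal R|^n$ distinct rigid extensions of order $m+2n+2$ with the same minimal zeros. These are the minimal zeros of $H$ and $n+2$ further vectors.
\end{lemma}

\begin{proof}
Let $I$ be the index set of $H$. For $0\le\varepsilon<n^{-1/2}$, put $\nu:=\sqrt{2+2\varepsilon}$. Take orthonormal vectors $v_1,\dots,v_n$ and a unit vector $h$ with $\langle h,v_j\rangle=\varepsilon$ for all $j$. These $n+1$ vectors are linearly independent. Define the unit vectors
$$\bar h:=-h,\qquad\bar v_j:=-(h+v_j)/\nu .$$
We use $J:=\{h,\bar h,v_1,\bar v_1,\dots,v_n,\bar v_n\}$ as the set of new indices.

Given $r_1,\dots,r_n\in\mathcal R$, let $X$ be the symmetric matrix equal to $H$ on $I\times I$ and to the Gram matrix on $J\times J$. The columns of its $I\times J$ block are
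$$X_{I,h}:=e_u,\qquad X_{I,\bar h}:=(He_u)^--e_u,\qquad X_{I,v_j}:=\varepsilon r_j,\qquad X_{I,\bar v_j}:=\varepsilon r_j^-/\nu .$$
Let $V$ consist of $Z_H$ and the vectors
$$\sigma:=e_u+e_{\bar h},\qquad\omega_0:=e_h+e_{\bar h},\qquad\omega_j:=e_h+e_{v_j}+\nu e_{\bar v_j}\quad(j=1,\dots,n).$$

{\bf Step 1: the products $X\tau$.} Let $\tau\in Z_H$. All components of $X\tau$ other than $(X\tau)_{\bar h}$ are clearly nonnegative, and so is this one if $\tau_u=0$. If $\tau_u>0$, then $X_{I,\bar h}\ge-He_u$ gives $(X\tau)_{\bar h}\ge-(H\tau)_u=0$.

The vector $X\sigma$ equals $(He_u)^+-e_u\ge0$ on $I$. It vanishes at $h,\bar h,v_j$ and is positive at $\bar v_j$. The vectors $X\omega_0$ and $X\omega_j$ vanish on $J$. On $I$ they equal $(He_u)^-$ and $e_u+\varepsilon r_j^+$, respectively. Thus $X\tau\ge0$ and $\tau^\top X\tau=0$ for all $\tau\in V$.

{\bf Step 2: positivity on $\Delta(V)$.} This set does not depend on $\varepsilon$. Let $\varepsilon=0$ and $t=(t_I,t_J)\in\Delta(V)$. Since $t_ut_{\bar h}=0$, the $I\times J$ block contributes a nonnegative term to $t^\top Xt$. The term $t_I^\top Ht_I$ is positive unless $t_I=0$. The Gram term vanishes only if
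$$t_{\bar v_j}=\nu t_{v_j}\ \ \forall j,\qquad t_h=t_{\bar h}+\sum_jt_{v_j}.$$
A nonzero $t_J\ge0$ of this kind has a support containing that of one of $\omega_0,\dots,\omega_n$, which is excluded. Hence $t^\top Xt>0$.

By compactness, one fixed $\varepsilon>0$ preserves this inequality for all of the finitely many choices of $r_1,\dots,r_n$. The resulting matrices are distinct. By Lemma \ref{L1}, they are copositive with $Z_X=V$.

{\bf Step 3: rigidity.} Let a symmetric matrix $B$ with zero diagonal satisfy (\ref{rig}) for $X$. It vanishes on $I\times I$, since $H$ is rigid. We have $B_{v_iv_j}=0$ by assumption, and $B_{hv_j}=0$ by Lemma \ref{L2}. The $J\times J$ block of $B$ annihilates $\omega_0,\dots,\omega_n$. These vectors, together with $e_h$ and the $e_{v_j}$, span $\mathbb R^J$. So this block vanishes too.

The equations for $\sigma$ now give $B_{uh}=B_{u\bar h}=B_{uv_j}=0$. They also give $B_{k\bar h}=0$ for those $k\in I$ with $H_{ku}<0$. The other entries of the columns $h$ and $\bar h$ of the $I\times J$ block vanish in $X$, and hence in $B$.

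The column $B_{I,v_j}$ vanishes because $r_j$ is a rigid row. Finally, for $k\in I$, the entry $X_{k\bar v_j}$ is nonzero only if $(r_j)_k<0$. In that case $(X\omega_j)_k=0$, so $\nu B_{k\bar v_j}=-B_{kh}-B_{kv_j}=0$. Thus $B=0$.
\end{proof}

The last step passes from rigid to extreme matrices. The use of an odd cycle to fix vanishing entries comes from Hoffman and Pereira \cite{HP}.

\begin{lemma}\label{L7}
Every rigid matrix $X$ of order $m$ is a principal submatrix of an extreme copositive matrix $\widetilde X$ of order $3m+5$ with unit diagonal. The minimal zeros of $\widetilde X$ are those of $X$ and $3m+5$ further vectors that do not depend on $X$.
\end{lemma}

\begin{proof}
Let $I$ be the index set of $X$. Let the graph $\Gamma$ consist of a $5$-cycle $o_0o_1o_2o_3o_4$ and, for each $a\in I$, a path $a\,a'\,a''\,o_0$ with new vertices $a',a''$. It is connected and has no triangles. It has $3m+5$ vertices and as many edges. For distinct $a,b\in I$, put
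$$\widetilde X_{ab}:=X_{ab},\qquad\widetilde X_{a'b}=\widetilde X_{ba'}:=X_{ab}^- .$$
These pairs are at distance at least five in $\Gamma$. Every other entry is defined to be $1$, $-1$, $1$ or $0$ when the distance between its indices is $0$, $1$, $2$ or more, respectively. Let $V$ consist of $Z_X$ and the vectors $e_i+e_j$ for the edges $ij$ of $\Gamma$.

Let $ij$ be an edge and suppose that $\widetilde X_{ik}<0$. Then either $ik$ is an edge and $\widetilde X_{jk}=1$, or $i,k\in I$ and $j=i'$. In both cases $\widetilde X_{ik}+\widetilde X_{jk}=0$. Hence $\widetilde X(e_i+e_j)\ge0$.

For $\tau\in Z_X$, only the components $(\widetilde X\tau)_{a'}$ need to be checked. Such a component is nonnegative if $\tau_a=0$, and it is at least $-(X\tau)_a=0$ if $\tau_a>0$. For $t\in\Delta(V)$, the support contains no edge, so
$$t^\top\widetilde Xt\ge t_I^\top Xt_I+\sum_{i\notin I}t_i^2>0.$$
By Lemma \ref{L1}, $\widetilde X$ is copositive and its set of minimal zeros is $V$.

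Let $D\in\face(\widetilde X)$ and $B:=D-D_{o_0o_0}\widetilde X$. By Proposition \ref{P1},
\begin{equation}\label{prop}
B_{ik}=-B_{jk}\quad\mbox{whenever $ij$ is an edge and }\widetilde X_{ik}+\widetilde X_{jk}=0 .
\end{equation}
Since $\Gamma$ is connected, $B$ vanishes at all pairs at distance at most two.

Let $a,b\in I$ be distinct. Applying (\ref{prop}) around the $5$-cycle with $k=a$ gives $B_{o_ia}=0$ for all $i$. By (\ref{prop}), $B$ then vanishes at the remaining pairs of the forms $(o_i,a')$ and $(o_i,a'')$. It also vanishes, in turn, at $(b'',a)$, $(b'',a')$ and $(b',a')$. If $X_{ab}\ge0$, it vanishes at $(b',a)$. If $X_{ab}=0$, it vanishes at $(b,a)$ as well.

The $I\times I$ block of $B$ now has zero diagonal and satisfies (\ref{rig}) for $X$, so it is zero. The only pairs left are $(b',a)$ with $X_{ab}<0$, and for these $B_{b'a}=-B_{ba}=0$. Thus $B=0$ and $\widetilde X$ is extreme.
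\end{proof}

\section{On the number of faces with a common zero set}\label{S6}

It remains to find a sparse matrix with many rigid rows. Its zeros will project onto $n$ discretized parabolas with exponentially many points each. We generate a parabola by iterating a tent map, a device familiar from \cite{Y}.

\begin{lemma}\label{L8}
For every $n\ge2$, there is a copositive matrix $C$ of order $O(n)$ with $O(n)$ nonzero entries, unit diagonal, and $|C_{ab}|<1$ for $a\ne b$, such that $(C,u)$ has at least $(2^{n-1}-1)^n$ rigid rows for some index $u$.
\end{lemma}

\begin{proof}
Consider the following system in nonnegative variables, where $i=1,\dots,n$:
\begin{gather*}
a_i-b_i=2x_{i-1}-\xi,\qquad a_i+b_i=x_i,\qquad 4w_{i-1}+\xi=w_i+4x_{i-1},\\
s_i+S_i=S_{i-1},\qquad y_i+Y_i=Y_{i-1},\\
S_0=\xi,\qquad Y_0=x_0,\qquad x_n=w_n=S_n=Y_n=0,\\
a_ib_i=0,\qquad(s_i+y_i)(S_i+Y_i)=0 .
\end{gather*}
Every solution satisfies $x_i=|2x_{i-1}-\xi|$. If $\xi=0$, then all $x_i$ vanish, and so do all other variables.

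Let $\xi=1$. The condition $x_n=0$ holds exactly when $x_0$ belongs to the set $\Theta$ of the $2^{n-1}$ odd multiples of $2^{-n}$ in $(0,1)$. Backward induction gives $w_i=x_i^2$. Since $\sum_is_i=1$, there is a first index $j$ with $s_j+y_j>0$. For it, $S_j=Y_j=0$. So $s_j=1$, $y_j=x_0$, and $s_i=y_i=0$ for $i\ne j$. Thus the solutions with $\xi=1$ are points $\zeta(j,\theta)$, one for each $j\in\{1,\dots,n\}$ and $\theta\in\Theta$, at which
\begin{equation}\label{sol}
w_0=\theta^2,\qquad s=e_j,\qquad y=\theta e_j .
\end{equation}

Add a copy of each variable, together with an equation stating that the variable equals its copy. The columns of the coefficient matrix of the linear equations are now nonzero and pairwise non-proportional. Let $C$ be the matrix of the following form: the sum of the squared residuals of the linear equations, plus
$$\eta\sum_{i=1}^n\bigl(a_ib_i+(s_i+y_i)(S_i+Y_i)\bigr).$$
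For small $\eta>0$, all $2\times2$ principal submatrices of $C$ are positive definite. The matrix $C$ is copositive and has $O(n)$ nonzero entries. Its zeros are the points $\zeta(j,\theta)$. As there are finitely many, no two distinct minimal zeros are linked, and all zeros are minimal.

Let $u$ be the index of $w_0$. For each $j$, choose two consecutive elements $\theta_j<\theta_j'$ of $\Theta$. Let $r$ be the coefficient vector of the linear form
$$w_0-\sum_{j=1}^n(\theta_j+\theta_j')y_j+\sum_{j=1}^n\theta_j\theta_j's_j .$$
By (\ref{sol}), $r^\top\zeta(j,\theta)=(\theta-\theta_j)(\theta-\theta_j')\ge0$. A vector $b$ as in Definition \ref{D2} is supported on the variables $y_j,s_j$. It satisfies $b_{y_j}\theta+b_{s_j}=0$ for $\theta=\theta_j$ and $\theta=\theta_j'$, so $b=0$. Hence the $(2^{n-1}-1)^n$ choices give distinct rigid rows.

Finally, rescale the variables so that $C$ has unit diagonal, and renormalize the rows to $r_u=1$. The rows remain distinct and rigid, and the off-diagonal entries of $C$ now lie in $(-1,1)$.
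\end{proof}

Let $\Phi(p)$ be the largest number of faces of $\cop$ with a common zero set. Let $\Phi_1(p)$ be the largest number of extreme rays with a common zero set.

\begin{theorem}\label{T3}
There is a constant $c>0$ such that, for all sufficiently large $p$,
$$2^{cp^3}\le\Phi_1(p)\le\Phi(p)\le(p2^p+1)^{p_*}=2^{(1/2+o(1))p^3}.$$
\end{theorem}

\begin{proof}
The zero set of a face determines its minimal zeros. They have distinct supports, so there are at most $2^p$ of them. By Proposition \ref{P1}, the face is cut out of $\cop$ by some of the at most $p2^p$ linear equations $(D\tau)_k=0$. At most $p_*$ of these equations suffice. This gives the upper bound.

For the lower bound, take the matrix $C$ of Lemma \ref{L8}. Lemma \ref{L5} gives a rigid matrix $H$ of order $O(n)$ with at least $(2^{n-1}-1)^n$ rigid rows. Apply Lemma \ref{L6} and then Lemma \ref{L7}. We obtain $(2^{n-1}-1)^{n^2}$ distinct extreme matrices of a common order $p_n\le Kn$, where $K$ is an absolute constant. They have unit diagonal, so they generate distinct rays.

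All these matrices extend $H$ and have the same minimal zeros $Z_H\cup Z'$, where $|Z'|=n+2+p_n\le2p_n$. The zero set of such a matrix $A$ is determined by which minimal zeros are linked. For two elements of $Z_H$, this depends only on $H$. For a pair containing $\tau'\in Z'$, it is determined by the set $M_A(\tau')$. Hence at most $2^{2p_n^2}$ zero sets occur. One of them is shared by at least
$$(2^{n-1}-1)^{n^2}\,2^{-2K^2n^2}=2^{n^3-O(n^2)}$$
extreme rays.

For a given large $p$, take $n=\lfloor p/K\rfloor$ and add $p-p_n$ zero rows and columns. The zero sets remain equal to one another. For a new index $i$, the vector $e_i$ is a minimal zero with $M_A(e_i)=P$. So, by Proposition \ref{P1}, the matrices remain extreme.
\end{proof}

\section{Conclusions}\label{S7}

In the worst case, the index sets in representation (\ref{rep}) carry almost all of the codimension of a face. For the ray of Theorem \ref{T1}, the equations in (\ref{rep}) have rank $p_*-1$. The equations $(Dt)_k=0$ with $k\in P_+(t)$ have rank at most $3p+24$, even when $t$ runs over all zeros. Accordingly, for a copositive problem whose minimal face is this ray, a first step of facial reduction removes at most $3p+24$ dimensions, whichever completely positive matrix is used in it. Theorem \ref{T2} shows that this example is extremal up to a term linear in $p$.

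By Theorem \ref{T3}, any description that identifies a face from its zero set and additional data needs $\Omega(p^3)$ additional bits in the worst case, even for extreme rays. A basis of the equations in (\ref{rep}) takes $O(p^3)$ bits once the zeros are known. In this sense, the representation of \cite{KT} is optimal up to a constant factor.

Two constants are not determined here. We know only that $(p_*-\max_F\gamma(F))/p$ lies asymptotically between $2$ and $3$, and we have not tried to optimize the constant $c$ in Theorem \ref{T3}.

\begin{thebibliography}{99}

\bibitem{AHD} A. Afonin, R. Hildebrand, P.J.C. Dickinson, The extreme rays of the $6\times6$ copositive cone, J. Global Optim. 79 (2021), 153--190.

\bibitem{D} P.J.C. Dickinson, Geometry of the copositive and completely positive cones, J. Math. Anal. Appl. 380 (2011), 377--395.

\bibitem{DH} P.J.C. Dickinson, R. Hildebrand, Considering copositivity locally, J. Math. Anal. Appl. 437 (2016), 1184--1195.

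\bibitem{H14} R. Hildebrand, Minimal zeros of copositive matrices, Linear Algebra Appl. 459 (2014), 154--174.

\bibitem{H20} R. Hildebrand, On the algebraic structure of the copositive cone, Optim. Lett. 14 (2020), 2007--2019.

\bibitem{HA} R. Hildebrand, A. Afonin, On the structure of the $6\times6$ copositive cone, arXiv:2209.08039.

\bibitem{HP} A.J. Hoffman, F. Pereira, On copositive matrices with $-1,0,1$ entries, J. Combin. Theory Ser. A 14 (1973), 302--309.

\bibitem{KT} O.I. Kostyukova, T.V. Tchemisova, On equivalent representations and properties of faces of the cone of copositive matrices, arXiv:2012.03610. Statement numbers refer to the arXiv version.

\bibitem{KTcl} O.I. Kostyukova, T.V. Tchemisova, Representation of zeros of a copositive matrix via maximal cliques of a graph, arXiv:2410.08066.

\bibitem{KT26} O.I. Kostyukova, T.V. Tchemisova, Refined estimates on the dimensions of maximal faces of completely positive cones, arXiv:2603.09633.

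\bibitem{NL} M. Nishijima, B.F. Louren\c{c}o, Non-facial exposedness of copositive cones over symmetric cones, arXiv:2402.12964.

\bibitem{Y} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017), 103--114.

\end{thebibliography}

\end{document}
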